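# Optimal periodic dividend strategies with fixed transaction costs for general claim distributions: a sharp fourth-moment condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that dividends can be paid only at the arrival times of a Poisson process of rate $\gamma$, are discounted at rate $\delta$, and cost $\kappa$ per payment. For a spectrally negative Lévy surplus, a periodic $(b_u,b_l)$ strategy is known to be optimal when the Lévy density is completely monotone. We give a sufficient condition that puts no restriction on the shape of the Lévy measure.

Assume that the surplus has mean $\mu\ge0$, that its Lévy measure has a finite fourth moment $m_4$, and that $\gamma\ge\delta$. We prove that a periodic $(b_u,b_l)$ strategy is optimal whenever $\kappa>K\phi_{\gamma+\delta}\sqrt{m_4/(\gamma+\delta)}$. Here $\phi$ is the inverse Laplace exponent and $K$ is an absolute constant, which we do not evaluate.

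For small discount rates we find the exact threshold. Among processes with a given mean $\mu>0$, a given bound on the variance and $m_4\le M$, the supremum of the costs at which no such strategy is optimal tends to $\sqrt{\gamma M}/(2\mu)$ as $\delta\downarrow0$. Examples show that no lower moment suffices and that the dependence on $\gamma$ cannot be removed.

**Keywords:** optimal periodic dividends, spectrally negative Lévy processes, fixed transaction costs, band strategies, moment conditions.

## 1. Introduction

De Finetti (1957) proposed to judge an insurance company by the expected present value of the dividends it can pay before ruin. The criterion is most informative when the optimal strategy is simple, and in general it is not. In the Cramér–Lundberg model the optimum is a band strategy (Gerber, 1969), and Azcue and Muler (2005) showed that more than one band can be needed even for Erlang claims. The company then pays at some surplus level but retains its profits at a higher one.

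The usual way to exclude this is to restrict the shape of the claim distribution. For spectrally negative Lévy processes, Loeffen (2008) proved that a barrier is optimal if the Lévy density is completely monotone. Loeffen and Renaud (2010) weakened this to log-convexity of the tail, which remains the working assumption in recent papers such as Loeffen and Palmowski (2026). It excludes lognormal claims, gamma claims with shape above one, bounded claims and lattice claims. The restriction is not an artefact of the proofs. Within a class of claim distributions with increasing hazard rate, Miao (2026) shows that only the exponential one gives a barrier for all parameter values.

Two frictions have been added to make the model more realistic. The first is a fixed cost per payment. Loeffen (2009) proved that a two-level strategy is then optimal for log-convex Lévy densities, and Avram, Palmowski and Pistorius (2015) treated the general case with several bands. The second is periodicity: dividends can be paid only at given random times (Albrecher, Cheung and Thonhauser, 2011; Albrecher, Bäuerle and Thonhauser, 2011). For Poisson times and completely monotone densities, Noba, Pérez, Yamazaki and Yano (2018) proved that a periodic barrier is optimal.

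Avanzi, Lau and Wong (2021), whose paper is our starting point, combined the two frictions. They proved that a periodic $(b_u,b_l)$ strategy is optimal, again under complete monotonicity, an assumption they themselves regard as artificial. For the same two frictions in other models, see Avanzi, Lau and Wong (2020) and Kelbert, Mingachev and Moreno-Franco (2026).

In this paper we show that the two frictions together can do the work of the shape assumption. Let $\kappa^*$ be the supremum of the costs at which no periodic $(b_u,b_l)$ strategy is optimal, and let

$$\kappa_0=\phi_{\gamma+\delta}\sqrt{\frac{m_4}{\gamma+\delta}},$$

which is at most $\sqrt{(\gamma+\delta)m_4}/\mu$ when $\mu>0$. We prove the following.

1. If $\mu\ge0$, $m_4<\infty$ and $\gamma\ge\delta$, then $\kappa^*\le K\kappa_0$ for an absolute constant $K$ (Theorem 8.2).
2. For $\mu>0$ and small $\delta$, the constant can be taken arbitrarily close to $1/2$, and $1/2$ is best possible (Theorems 9.2(a) and 10.2(a)).
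3. For fixed $\gamma$ and a fixed process with $\mu>0$ and $m_4<\infty$, we have $\kappa^*\to0$ as $\delta\downarrow0$. If only the moments of order below four are finite, $\kappa^*$ can be unbounded (Theorems 9.2(b) and 10.2(b)).
4. For unbounded lattice claims, $\kappa^*\to\infty$ as $\gamma\to\infty$ (Theorem 10.2(c)). So periodicity is needed as well as the cost.

To our knowledge, the first statement is the first sufficient condition in this model that does not depend on the shape of the claims. It does not contain the theorem of Avanzi, Lau and Wong (2021), which covers all $\kappa>0$ within its class.

A heuristic explains the fourth moment. For small $\delta$, a dividend has size at least of order $L=\sqrt{\kappa\mu/\delta}$. Claims of about that size can create an extra band only if their frequency exceeds $\delta^2/\gamma$. Their frequency is at most $m_4/L^4$, and $\delta$ cancels from the comparison.

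Sections 2 and 3 set out the model and the facts we need about scale functions. Section 4 introduces the moment condition, and Section 5 the dynamic programming equation. Section 6 chooses the barriers and gives a verification lemma. Section 7 contains the main estimate, from which optimality is deduced in Section 8. Section 9 treats $\delta\downarrow0$, Section 10 proves sharpness, and Section 11 concludes.

## 2. The model

Under $\mathbb P_x$, the surplus before dividends $X$ is a spectrally negative Lévy process started at $x$. Its Laplace exponent is

$$\psi(\theta)=\mu\theta+\frac{\sigma^2}{2}\theta^2+\int_{(0,\infty)}(e^{-\theta s}-1+\theta s)\,\Upsilon(ds),$$

where $\Upsilon$ is the Lévy measure of the claim sizes. Put $m_p=\int s^p\,\Upsilon(ds)$ and $\varsigma^2=\sigma^2+m_2$. **Throughout, we assume $\mu\ge0$ and $0<\varsigma^2<\infty$.**

The decision times $T_1<T_2<\cdots$ are the arrival times of an independent Poisson process of rate $\gamma>0$. A strategy $\pi$ chooses a dividend $\xi_i$ at each $T_i$, using the information available then. The dividend lies between zero and the current surplus. The modified surplus and the ruin time are

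$$X^\pi(t)=X(t)-\sum_{T_i\le t}\xi_i,\qquad \tau^\pi=\inf\{t\ge0:X^\pi(t)<0\}.$$

For $\delta,\kappa>0$, define

$$V_\kappa(x;\pi)=\mathbb E_x\sum_{i\ge1}e^{-\delta T_i}(\xi_i-\kappa)1_{\{\xi_i>0,\ T_i\le\tau^\pi\}},\qquad v_\kappa(x)=\sup_\pi V_\kappa(x;\pi).$$

A strategy is *optimal* if it attains $v_\kappa(x)$ for every $x\ge0$. The function $v_\kappa$ is nondecreasing, and $|v_\kappa-v_{\kappa'}|\le|\kappa-\kappa'|\gamma/\delta$.

**Definition 2.1.** Let $0\le b_l\le b_u<\infty$. At a decision time with surplus $x$, the *periodic $(b_u,b_l)$ strategy* $\pi_{b_u,b_l}$ pays $x-b_l$ if $x\ge b_u$, and nothing otherwise.

## 3. Scale functions

The standard facts in this section can be found in Kyprianou (2014, Chapter 8).

For $p>0$, let $\phi_p$ be the positive root of $\psi=p$. We abbreviate

$$q=\gamma+\delta,\qquad \Phi=\phi_\delta,\qquad \varphi=\phi_q,\qquad N=\varphi^2/q.$$

Since $\mu\ge0$, the function $\psi(\theta)/\theta^2$ is nonincreasing. By convexity, $\psi(\theta)/\theta$ is nondecreasing. Hence

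$$\Phi^2/\delta\le N,\qquad \varphi(\varphi-\Phi)/\gamma\le N. \tag{3.1}$$

We also have $\mu\theta\le\psi(\theta)\le\mu\theta+\varsigma^2\theta^2/2$.

The scale function $W_p$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi-p)$. We write $W=W_\delta$. One has $W_p(0)=1/c$, where $c=\mu+m_1\le\infty$ if $\sigma=0$, and $c=\infty$ otherwise. With $\tau_a^\pm$ the first passage times above and below $a$,

$$\mathbb E_x[e^{-\delta\tau_a^+};\tau_a^+<\tau_0^-]=W(x)/W(a),\qquad x\le a. \tag{3.2}$$

Moreover, $e^{-\delta t}W(X(t))1_{\{t<\tau_0^-\}}$ is a martingale.

Let $-J_p$ be the infimum of $X$, under $\mathbb P_0$, up to an independent exponential time of rate $p$. Then

$$\mathbb P(J_p\in dx)=\frac p{\phi_p}W_p(dx)-pW_p(x)\,dx.$$

By the Wiener–Hopf factorisation, the value of $X$ at that time is $-J_p$ plus an independent exponential variable of rate $\phi_p$. In particular,

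$$\mathbb EJ_\delta=\frac1\Phi-\frac\mu\delta\le\min\Big(\frac1\Phi,\frac{\varsigma^2\Phi}{2\delta}\Big). \tag{3.3}$$

Define the measure $\rho(dx)=W(dx)-\Phi W(x)dx=(\Phi/\delta)\mathbb P(J_\delta\in dx)$. Then

$$W(x)=\int_{[0,x]}e^{\Phi(x-y)}\rho(dy),\qquad \rho[0,x]\le W(x)\le\frac\Phi\delta e^{\Phi x}. \tag{3.4}$$

**Lemma 3.1.**

(a) *The function $\log W$ is concave on $(0,\infty)$. Both one-sided derivatives satisfy $\Phi\le W'(x)/W(x)\le\Phi+2/x$.*

(b) *For every real $r$, $\ \varphi\int_{(r,\infty)}e^{-\varphi(y-r)}\rho(dy)\le N$.*

(c) *Suppose $W(y)>0$ and $W'(y+)\le C$, and put $A=W(y)/C$. Then $A\le1/\Phi$ and*

$$\rho[0,u]\le CAe^{u/A}\quad(u\ge0),\qquad \frac{\Phi}{2\delta}\le eC\,(A+2\mathbb EJ_\delta).$$

*Proof.* Restarting $X$ at its first passage below $-r$ gives $\rho(r,r+u]\le\rho[0,u]$ for $r,u\ge0$. Consequently,

$$\int_{(r,\infty)}f(y-r)\rho(dy)\le\int f\,d\rho\quad\text{for every nonincreasing }f\ge0. \tag{3.5}$$

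(a) By (3.2) and spatial homogeneity, $W(x)/W(x+u)$ is nondecreasing in $x$. This is log-concavity. The lower bound holds because $\rho\ge0$. By (3.4) and (3.5), the log-concave function $e^{-\Phi r}W(r)$ at most doubles between $r=x/2$ and $r=x$. This gives the upper bound.

(b) By (3.5), the left side is at most $\varphi\int e^{-\varphi y}\rho(dy)=\varphi(\varphi-\Phi)/\gamma$. Now use (3.1).

(c) Part (a) gives $A\le1/\Phi$ and $\rho[0,u]\le W(y+u)\le CAe^{u/A}$. Hence

$$\rho[0,u]\le(1+u/A)\rho[0,A]\le eC(A+u).$$

Take $u=2\mathbb EJ_\delta$ and apply Markov's inequality. ∎

Finally, let $\zeta$ be exponential with rate $\varphi$, and write

$$\widehat f(x)=\mathbb Ef(x+\zeta).$$

At continuity points of $f$ we have $\widehat f\,'=\varphi(\widehat f-f)$.

## 4. A moment condition for optimality

Define the *critical cost*

$$\kappa^*=\sup\{\kappa>0:\text{no periodic }(b_u,b_l)\text{ strategy is optimal}\},\qquad\sup\emptyset=0.$$

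It depends on $X$, $\gamma$ and $\delta$. Avanzi, Lau and Wong (2021) proved that $\kappa^*=0$ when $\Upsilon$ has a completely monotone density. We assume instead that $m_4<\infty$, and compare $\kappa^*$ with

$$\kappa_0=\sqrt{Nm_4}.$$

Since $\varphi\le q/\mu$, we have $\kappa_0\le\sqrt{qm_4}/\mu$ when $\mu>0$. This bound stays finite as $\delta\downarrow0$, although the present value $\mu/\delta$ of the expected profits does not.

**Remark 4.1.** In a Cramér–Lundberg model with claim rate $\lambda$, claim size $Y$ and safety loading $\vartheta>0$,

$$\kappa_0\le\frac1{\vartheta\,\mathbb EY}\sqrt{\frac{(\gamma+\delta)\,\mathbb EY^4}{\lambda}}.$$

For Erlang(2) claims with $\lambda=10^4$, $\vartheta=0.1$ and $\gamma+\delta=1$, the right side is about $0.27$ times the mean claim.

## 5. Preliminary results

For a function $f$ on $[0,\infty)$, define

$$\mathcal Mf(x)=\max\Big\{f(x),\ \max_{0\le y\le x}\big(x-y-\kappa+f(y)\big)\Big\}$$

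and

$$\mathcal Rf(x)=\gamma\,\mathbb E_x\int_0^{\tau_0^-}e^{-qs}f(X(s))\,ds=\frac\gamma q\,\mathbb E\big[\widehat f(x-J_q);J_q\le x\big]. \tag{5.1}$$

Thus $\mathcal Rf$ is the present value of receiving $f(X(T_1))$ at time $T_1$, provided ruin has not occurred. The second equality is the Wiener–Hopf factorisation. The martingale property gives $\mathcal RW=W$.

The gain from paying a dividend at surplus $x$ is

$$\Delta_\kappa(x)=\max_{0\le y\le x}\big(x-y-\kappa+v_\kappa(y)\big)-v_\kappa(x).$$

**Lemma 5.1.**

(a) *The function $v_\kappa$ is the unique continuous solution of $v=\mathcal R\mathcal Mv$ with $v(x)-\gamma x/q$ bounded. Any measurable payment rule attaining the maximum in $\mathcal Mv_\kappa$ is optimal.*

(b) *If $\pi_{b_u,b_l}$ is optimal, then $\Delta_\kappa\le0$ on $[0,b_u]$ and $\Delta_\kappa\ge0$ on $[b_u,\infty)$.*

*Proof.* (a) If $v$ belongs to the stated class, then $\mathcal Mv(x)-x$ is bounded and continuous. Since $J_q$ is integrable and has no atom in $(0,\infty)$, the function $\mathcal R\mathcal Mv$ belongs to the class too. The map $\mathcal R\mathcal M$ contracts the uniform distance by the factor $\gamma/q$, so it has a unique fixed point $v$.

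Iterating the equation shows that $v(x)$ is at least the expected payoff of any strategy over the first $n$ decision times, plus the discounted value of $v$ afterwards. Equality holds for a maximising rule. The last term vanishes as $n\to\infty$, because $\mathbb E_x[e^{-\delta T_n}(1+|X(T_n)|)]\to0$.

(b) Let $f=v_\kappa$ on $[0,b_u)$ and $f(x)=x-b_l-\kappa+v_\kappa(b_l)$ on $(b_u,\infty)$. Then $f\le\mathcal Mv_\kappa$, and optimality gives $\mathcal Rf=v_\kappa=\mathcal R\mathcal Mv_\kappa$. By (5.1), for each $x>0$ the kernel of $\mathcal R$ at $x$ has a positive density on $(x,\infty)$. So $f=\mathcal Mv_\kappa$ almost everywhere, and the claim follows by continuity. ∎

## 6. The choice of $(b_u,b_l)$ and a verification lemma

### 6.1. The barriers

For $0\le y\le b$ with $b+1/\varphi-y>\kappa$, put

$$Q(b,y)=\frac{\widehat W(b)-W(y)}{b+1/\varphi-y-\kappa}.$$

The formula of Avanzi, Lau and Wong (2021) for the value of $\pi_{b,y}$ reads $W(x)/Q(b,y)$ for $x\le b$. We therefore minimise $Q$, as Loeffen (2009) does with the corresponding ratio when payments are possible at all times.

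We have $\varphi(\widehat W-W)=\widehat W'\ge\Phi\widehat W$ and $\widehat W(0)=\varphi/\gamma$. Therefore

$$\widehat W(b)-W(y)\ge(\Phi/\gamma)e^{\Phi b}. \tag{6.1}$$

So $Q$ attains a positive minimum $C$. Let $(b_u,b_l)$ be a minimiser, and define

$$G(x)=\frac{W(x)}C-x,\qquad \ell=G(b_l)-\kappa,\qquad d(x)=\max_{[0,x]}G-G(x).$$

Minimality says that

$$\widehat G(b)\ge G(y)-\kappa\qquad(0\le y\le b), \tag{6.2}$$

with equality at $(b_u,b_l)$. When the denominator of $Q$ is not positive, (6.2) holds trivially.

It follows that $b_l$ maximises $G$ on $[0,b_u]$ and that $b_u$ minimises $\widehat G$ on $[b_l,\infty)$. If $b_u=b_l$, then $\widehat G'(b_u)=-\varphi\kappa<0$, which is impossible. So $b_u>b_l$ and $\widehat G'(b_u)=0$. That is,

$$\widehat W'(b_u)=C,\qquad G(b_u)=\widehat G(b_u)=\ell,\qquad d(b_u)=\kappa. \tag{6.3}$$

### 6.2. Verification lemma

Let $F=W/C$ on $[0,b_u]$ and $F(x)=x+\ell$ on $[b_u,\infty)$, and put $V=\mathcal RF$. By (6.2) and (6.3), the function $\widehat F-\widehat W/C$ vanishes on $[0,b_u]$ and is nonpositive beyond. From (5.1) and $\mathcal RW=W$ we get

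$$V=W/C\ \text{ on }[0,b_u],\qquad V\le W/C\ \text{ on }[0,\infty). \tag{6.4}$$

We call the minimiser *verified* if

$$d\le\kappa\ \text{ on }[0,b_u],\qquad V(x)\le x+\ell\ \text{ for }x\ge b_u. \tag{6.5}$$

**Lemma 6.1.** *If the minimiser is verified, then $\pi_{b_u,b_l}$ is optimal and $v_\kappa=V$.*

*Proof.* By (6.4) and (6.5), $\mathcal MV=V$ on $[0,b_u]$. For $x\ge b_u$, the maximum of $V(y)-y$ over $[0,x]$ is $\ell+\kappa$, attained at $b_l$. Hence $\mathcal MV=F$, and $\pi_{b_u,b_l}$ attains the maximum. Apply Lemma 5.1(a). ∎

### 6.3. Reduction to regular processes

Call $X$ *regular* if $\sigma=0$ and $\Upsilon$ has a continuous density with compact support in $(0,\infty)$.

Any $X$ with $m_4<\infty$ has regular approximations $X_n$ with the same mean. To construct them, restrict $\Upsilon$ to $[1/n,n]$ and add mass $\sigma^2n^2$ at $1/n$. Then multiply the claim sizes by independent factors with a smooth density supported in $[1,1+1/n]$.

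The measures $s^2\Upsilon_n(ds)$ converge weakly to $s^2\Upsilon(ds)$ plus an atom $\sigma^2$ at zero. The quantities $\psi$, $\Phi$, $\varphi$, $\varsigma$, $m_4$, $\kappa_0$ and $1/c$ all converge. Also, $\limsup\Upsilon_n[w,\infty)\le\Upsilon[w,\infty)$ for $w>0$.

**Lemma 6.2.** *Fix $\gamma,\delta,\kappa$. If $X_n$ has a verified minimiser for all large $n$, then so does $X$.*

*Proof.* For $p=\delta,q$, the Laplace transform of $J_p$ converges, and so does its mass $p/(c\phi_p)$ at zero. The limiting distribution function is continuous on $[0,\infty)$, so the distribution functions converge uniformly there. By (3.4), $W_n\to W$ and $\widehat W_n\to\widehat W$ locally uniformly on $[0,\infty)$.

The minima $C_n$ are bounded. By (6.1), the minimisers are bounded and their denominators stay away from zero. A subsequence therefore converges to a minimiser for $X$.

Along this subsequence, $d_n\to d$ locally uniformly and $F_n\to F$ uniformly. Integration by parts in (5.1) then shows that $V_n\to V$ locally uniformly. So (6.5) passes to the limit. ∎

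## 7. The derivative of the scale function

In this section $X$ is regular. Its generator is

$$\mathcal Lf(x)=cf'(x)+\int\big(f(x-s)-f(x)\big)\Upsilon(ds).$$

We have $W\in C^1[0,\infty)$ and $(\mathcal L-\delta)W=0$ on $[0,\infty)$.

Without a shape assumption, $W'$ may cross the level $C$ many times. We do not try to exclude these crossings. Instead we bound the distance that $G$ can fall while they continue.

### 7.1. Safe levels

For $t\ge0$, let $U_t=W$ on $(-\infty,t]$, and let $U_t(x)=W(t)+W'(t)(x-t)$ for $x>t$. Put $h_t=(\mathcal L-\delta)U_t$ on $[t,\infty)$ and $h_t=0$ elsewhere. This function is continuous, has at most linear growth, and satisfies $h_t(t)=0$.

The inequality $h_t\le0$ is the one used to verify a classical barrier at $t$ (Avram, Palmowski and Pistorius, 2007; Loeffen, 2008). With periodic decisions we need it only on average.

**Definition 7.1.** A level $t\ge0$ is *safe* if $\widehat h_t(x)<0$ for all $x\ge t$.

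**Lemma 7.2.** *If $t$ is safe, then $\widehat W'(x)>W'(t)$ for all $x\ge t$.*

*Proof.* For $x<t$ we have $\widehat h_t(x)=e^{-\varphi(t-x)}\widehat h_t(t)$, so $\widehat h_t<0$ on the whole line.

The function $W-U_t$ vanishes up to $t$ and satisfies $(\mathcal L-\delta)(W-U_t)=-h_t$. Taking Laplace transforms gives $W-U_t=-W*h_t$. We differentiate and average over $\zeta$, which is justified by (3.4) and $\varphi>\Phi$. For $x\ge t$ this gives

$$\widehat W'(x)-W'(t)=-\int_{[0,\infty)}\widehat h_t(x-y)\,W(dy)>0.\qquad∎$$

Fix a minimiser, with the notation of Section 6. From now on, let

$$x_\kappa=\min\{x:d(x)=\kappa\}\le b_u,\qquad t=\min\{x\ge x_\kappa:W'(x)\ge C\}.$$

The level $t$ is finite because $W'\ge\Phi W\to\infty$. We have $G'(x_\kappa)\le0$, and $G$ decreases strictly on $[x_\kappa,t]$. Since also $G'>-1$,

$$W'(t)=C,\qquad \kappa\le d(t)\le t. \tag{7.1}$$

**Lemma 7.3.** *If the minimiser is not verified, then no $x\in[0,t]$ with $W'(x)\ge C$ is safe.*

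*Proof.* If $x<t$ and $W'(x)\ge C$, then $x<x_\kappa\le b_u$. Since $\widehat W'(b_u)=C$, Lemma 7.2 shows that $x$ is not safe.

It remains to prove (6.5) when $t$ is safe. In that case Lemma 7.2 forces $b_u<t$. Since $d$ increases strictly on $[x_\kappa,t]$ and $d(b_u)=\kappa$, we get $b_u=x_\kappa$. This is the first condition in (6.5).

On $[b_u,t]$, (6.4) gives $V(x)-x\le G(x)\le\ell$.

Now let $x\ge t$. Put $U=U_t/C$ and $\tau=\tau_t^-$, and extend $V$ by zero to the negative half-line. The strong Markov property and Dynkin's formula give

$$V(x)=\mathbb E_x\Big[\int_0^\tau e^{-qs}\gamma F(X(s))\,ds+e^{-q\tau}V(X(\tau))\Big],$$

$$U(x)=\mathbb E_x\Big[\int_0^\tau e^{-qs}\big(\gamma U-h_t/C\big)(X(s))\,ds+e^{-q\tau}U(X(\tau))\Big].$$

Below $t$ we have $V\le U$. Above $t$ we have $F-U=\ell-G(t)\ge0$. Subtracting, and using the factorisation in (5.1), we obtain

$$V(x)-U(x)\le\frac\gamma q\big(\ell-G(t)\big)+\frac1{qC}\,\mathbb E\big[\widehat h_t(x-J_q);J_q\le x-t\big]\le\ell-G(t).$$

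Since $U(x)=x+G(t)$, this is the second condition in (6.5). ∎

### 7.2. A criterion for safety

Fix $\varepsilon\in(0,1)$ and put

$$\chi(s)=\alpha s^2+\beta s^4,\qquad \alpha=\frac{\varepsilon\delta}{3m_2},\quad\beta=\frac{\varepsilon\delta}{3m_4}.$$

Then $\int\chi\,d\Upsilon<\varepsilon\delta$.

**Lemma 7.4.** *Let $x\ge w>0$. Suppose that $N\Upsilon[w,\infty)\le(1-\varepsilon)\delta W'(x)$ and that*

$$W'(x-s)\le W'(x)\big(1+\chi(s)\big)\qquad(0\le s\le w).$$

*Then $x$ is safe.*

*Proof.* Let $\nu$ be the positive part of the signed measure $U_x(dr)-W'(x)dr$ on the real line. It is carried by $[0,x]$. Since $h_x(x)=0$, for $u\ge0$ we have

$$
\begin{aligned}
h_x(x+u)&=\int\big[U_x(x+u-s)-U_x(x-s)-W'(x)u\big]\Upsilon(ds)-\delta W'(x)u\\
&\le\int\nu(x-s,x-s+u]\,\Upsilon(ds)-\delta W'(x)u .
\end{aligned}\tag{7.2}
$$

Put $n(r)=\varphi\int_{(r,\infty)}e^{-\varphi(y-r)}\nu(dy)$. Fubini's theorem gives

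$$\mathbb E\,\nu(r,r+u+\zeta]=\frac{n(r)}\varphi+\int_r^{r+u}n(z)\,dz\le\Big(u+\frac1\varphi\Big)\sup_{z\ge r}n(z).$$

We bound $n$ in two ways.

- For $r\le x$ we have $\Phi W(r)\le\Phi W(x)\le W'(x)$. Hence $\nu\le\rho$, and Lemma 3.1(b) gives $n\le N$ everywhere.
- On $(x-w,x]$, the density of $\nu$ at $r$ is at most $W'(x)\chi(x-r)$. Hence $\sup_{z\ge x-s}n(z)\le W'(x)\chi(s)$ for $s\le w$.

Averaging (7.2) now gives

$$\widehat h_x(x+u)\le\Big(u+\frac1\varphi\Big)\Big(W'(x)\int\chi\,d\Upsilon+N\Upsilon[w,\infty)-\delta W'(x)\Big)<0.\qquad∎$$

### 7.3. The main estimate

Let $y$ maximise $G$ on $[0,t]$. By (7.1) we have $y<t$, so $W'(y)\le C$. Put

$$A=W(y)/C.$$

Lemma 3.1(c) applies to this $A$.

**Lemma 7.5.** *Suppose that the minimiser is not verified, and that $w>0$ satisfies $N\Upsilon[w,\infty)\le(1-\varepsilon)\delta C$.*

(a) *Every closed subinterval of $[0,t]$ of length $w$ contains a point where $W'\ge C$.*

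(b) *If $w\le A$, then*

$$\kappa\le\frac{w^2}{2A}+2\sqrt{\frac{w\,m_4}{\varepsilon\delta A^3}}+\frac{24\sqrt{m_2m_4}}{\varepsilon\delta A^2}.$$

*Proof.* (a) Consider the compact set $S=\{x\in[w,t]:W'(x)\ge C\}$. By Lemmas 7.3 and 7.4, each $x\in S$ admits a step $s\in(0,w]$ with

$$W'(x-s)>W'(x)\big(1+\chi(s)\big).$$

The same step works for nearby points of $S$, so finitely many step sizes suffice for all of $S$.

Starting from $t$ and taking such steps, we obtain a finite chain $t=x_0>x_1>\cdots>x_n\ge0$ with $x_n<w$. Put $x_{n+1}=0$ and $s_i=x_i-x_{i+1}\le w$. Then

$$W'(x_i)\ge C(1+Z_i),\qquad Z_i=\sum_{j<i}\chi(s_j),\qquad 0\le i\le n.$$

This proves (a).

(b) By (7.1),

$$\kappa\le G(y)-G(t)=\int_y^t\big(1-W'(r)/C\big)\,dr.$$

Consider a point $r\in[x_{i+1},x_i]$ with $r\ge y$ and $W'(r)<C$. Then $W'(r)/W(r)\le1/A$. Log-concavity, used twice, gives

$$C(1+Z_i)\le W'(x_i)\le W'(r)\frac{W(x_i)}{W(r)}\le W'(r)\,e^{(x_i-r)/A}.$$

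It follows that $1-W'(r)/C\le(x_i-r)/A$. It also follows that $Z_i<e^{s_i/A}-1\le2s_i/A$, because $s_i\le A$.

Call step $i$ *active* if $Z_i<2s_i/A$. We have shown that

$$\kappa\le\frac1{2A}\sum_{i\text{ active}}s_i^2. \tag{7.3}$$

The last active step contributes at most $w^2$ to the sum. Every earlier active step satisfies $\beta s_i^4<2w/A$, so its length is below $w_1=(2w/(\beta A))^{1/4}$.

Group these earlier steps by length into the classes $(a/2,a]$, with $a=w_1,w_1/2,w_1/4,\dots$. The last step of a class is active, so the other steps of that class satisfy $\sum\chi(s_i)<2a/A$. Within the class, $\chi(s)\ge s^2(\alpha+\beta a^2/4)$. The class therefore contributes at most

$$a^2+\frac2A\min\Big(\frac a\alpha,\frac4{\beta a}\Big).$$

Summing the geometric series on either side of $a=2\sqrt{\alpha/\beta}$ gives

$$\sum_{i\text{ active}}s_i^2\le w^2+\frac43w_1^2+\frac{16}{A\sqrt{\alpha\beta}}.$$

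Insert this in (7.3) and substitute the values of $\alpha$ and $\beta$. ∎

## 8. Optimality

A change in the units of time and money does not affect $\kappa/\kappa_0$, $\gamma/\delta$ or the validity of (6.5). So we may assume $\delta=\Phi=1$. In these units, (3.1) and $\psi(1)=1$ give

$$\mu\le1,\qquad m_4\le\kappa_0^2,\qquad\varphi\ge\sqrt q. \tag{8.1}$$

For regular $X$, Lemma 3.1(c) and (3.3) give

$$A\le1,\qquad \frac1{2eC}\le A+\min(2,\varsigma^2). \tag{8.2}$$

When $\varsigma$ is small, (8.2) will bound $A$ from below, and Lemma 7.5(b) suffices. Otherwise we compare $X$ with a Brownian motion. The next lemma uses Lindeberg's replacement idea together with a bound on the deficit at ruin.

Let $B$ solve

$$\tfrac12\varsigma^2B''+\mu B'=B,\qquad B(0)=0,\quad B'(0)=1.$$

Then $B'$ is a positive combination of two exponentials, so it is convex.

**Lemma 8.1.** *Let $X$ be regular with $\delta=\Phi=1$, $\varsigma\ge\varsigma_0>0$ and $m:=\sqrt{m_4}/\varsigma\le1$. Then $\varsigma^2\le3$. For $0\le r\le x\le T$ with $x>0$,*

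$$\Big|\frac{W(r)}{W'(x)}-\frac{B(r)}{B'(x)}\Big|\le K'm,$$

*where $K'$ depends only on $\varsigma_0$ and $T$.*

*Proof.* The Cauchy–Schwarz inequality gives $m_3\le\varsigma^2m$. Hence $1=\psi(1)\ge\varsigma^2/2-m_3/6\ge\varsigma^2/3$. Below, implied constants depend only on $\varsigma_0$ and $T$.

Let $Y$ be the surplus started at $r$ under the classical barrier strategy at $x$. Let $D$ be its cumulative dividends and $\tau$ its ruin time. For locally bounded $f$ that is $C^1$ on $[0,x]$, Dynkin's formula reads

$$f(r)=f'(x)\,\mathbb E\int_0^\tau e^{-s}dD(s)+\mathbb E\big[e^{-\tau}f(Y(\tau))\big]-\mathbb E\int_0^\tau e^{-s}(\mathcal L-1)f(Y(s))\,ds. \tag{8.3}$$

Taking $f=W$ shows that the first expectation equals $W(r)/W'(x)$.

We first show that $\Theta=\mathbb E[e^{-\tau}|Y(\tau)|]$ is $O(m)$. It is finite because the claims are bounded. The compensation formula and the inequality $(u-z)^+\le u^4/z^3$ give

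$$\Theta\le8m+I,\qquad I=\mathbb E\int_0^\tau e^{-s}\frac{m_4}{(Y(s)+8m)^3}\,ds. \tag{8.4}$$

Let $H(z)=-m^2/(z+8m)$ for $z\ge-4m$, continued to the left by its tangent. This function is negative, increasing and concave. It satisfies $|H(z)|\le m/8$ for $z\ge0$, and $|H(z)|\le m/4+|z|/16$ for $z<0$.

Write

$$\mathcal LH(z)=\mu H'(z)+\int\big(H(z-u)-H(z)+uH'(z)\big)\Upsilon(du),\qquad z\ge0.$$

The integrand is nonpositive, and for $u\le4m$ it is at most $u^2H''(z)/2$. Moreover, $\int_{(4m,\infty)}u^2\Upsilon(du)\le\varsigma^2/16$. Thus

$$\mathcal LH(z)\le\frac{m^2}{(z+8m)^2}-\frac{15}{16}\frac{m_4}{(z+8m)^3}\le\frac{6m^2}{\varsigma^4}-\frac12\frac{m_4}{(z+8m)^3}.$$

For the last inequality, distinguish whether or not $z+8m\le7\varsigma^2/16$.

Taking $f=H$ in (8.3) now gives

$$\frac I2\le\frac{3m}8+\frac\Theta{16}+\frac{6m^2}{\varsigma^4}.$$

Together with (8.4), this proves $\Theta=O(m)$.

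Finally, let $f$ be $B$ multiplied by a fixed smooth cutoff that equals one on $[0,\infty)$ and zero on $(-\infty,-1]$. Its first three derivatives are $O(1)$ on $(-\infty,T]$. Taylor's formula gives $(\mathcal L-1)f=O(m_3)=O(m)$ on $[0,T]$. Also $f(z)=O(|z|)$ for $z<0$. So (8.3) becomes

$$B(r)=B'(x)\frac{W(r)}{W'(x)}+O(m).$$

Since $B'$ is bounded below on $[0,T]$, the result follows. ∎

We can now prove the main result.

**Theorem 8.2.** *There is an absolute constant $K$ with the following property. Let $X$ be a spectrally negative Lévy process with $\mu\ge0$ and $m_4<\infty$, and let $\gamma\ge\delta>0$. If*

$$\kappa>K\,\phi_{\gamma+\delta}\sqrt{\frac{m_4}{\gamma+\delta}},$$

*then $\pi_{b_u,b_l}$ is optimal for some minimiser $(b_u,b_l)$ of $Q$. In particular, $\kappa^*\le K\kappa_0$.*

*Proof.* By Lemmas 6.1 and 6.2, it suffices to prove the following statement:

$$\text{if }X\text{ is regular, }\gamma\ge\delta\text{ and a minimiser is not verified, then }\kappa\le K\kappa_0. \tag{8.5}$$

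Take $\delta=\Phi=1$, and write $\lesssim$ for inequality up to an absolute constant. We may assume $\kappa\ge\kappa_0$.

By (8.2), $C\ge1/(6e)$. Choose $\varepsilon=1/2$ and $w=3\sqrt{\kappa_0}$. Then

$$N\Upsilon[w,\infty)\le\kappa_0^2/w^4=1/81\le C/2,$$

so Lemma 7.5 applies.

*Step 1: $t$, $\kappa$ and $C$ are bounded.* If $t\le4w$, then $t\le12\sqrt\kappa\le12\sqrt t$ by (7.1), so $t\le144$.

If $t>4w$, Lemma 7.5(a) gives $x\in[t/4,t/2]$ with $W'(x)\ge W'(t)$. By Lemma 3.1(a),

$$(1+8/t)W(x)\ge W'(x)\ge W'(t)\ge W(t)\ge e^{t/2}W(x).$$

This forces $t<3$.

In both cases $\kappa\le t\le144$. We may therefore assume that $\kappa_0$ is smaller than any prescribed absolute constant, since otherwise (8.5) is already proved.

As $\varphi\ge\sqrt2$, (3.4) gives

$$C\le Q(\kappa+1,0)\le e^{\kappa+1}\frac{\varphi}{\varphi-1}\le C_1$$

for an absolute constant $C_1$. Put $\varsigma_0^2=1/(4eC_1)$.

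*Step 2: the case $\varsigma\le\varsigma_0$.* By (8.2), $A\ge\varsigma_0^2$. For small $\kappa_0$ we have $w\le A$. Lemma 7.5(b) and (8.1) then give

$$\kappa\lesssim w^2+\sqrt{m_4}\lesssim\kappa_0.$$

*Step 3: the case $\varsigma>\varsigma_0$.* Now $m=\sqrt{m_4}/\varsigma\lesssim\kappa_0$, so Lemma 8.1 applies with $T=144$. The pair $(\mu,\varsigma^2)$ lies in the compact set $[0,1]\times[\varsigma_0^2,3]$. Hence on $(0,144]$ the functions $B'(x)$ and $B(x)/x$ lie between positive absolute constants, and $|B''|\lesssim1$.

Put $k(r)=1-B'(r)/B'(t)$. By (7.1) and Lemma 8.1,

$$\kappa\le t-y-\frac{W(t)-W(y)}{W'(t)}\le\int_0^tk^+(r)\,dr+2K'm.$$

The function $k$ is concave and $k(t)=0$. So the part of $[0,t]$ on which $k\ge0$ is an interval $[t-L,t]$.

If $L\le4w$, then $\int_0^tk^+\lesssim w^2\lesssim\kappa_0$.

If $L>4w$, Lemma 7.5(a) gives $x\in[t-L/2,t-L/4]$ with $W(x)/W'(x)\le W(x)/W'(t)$. Applying Lemma 8.1 to both sides yields

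$$\frac{B(x)}{B'(x)}\,k(x)=\frac{B(x)}{B'(x)}-\frac{B(x)}{B'(t)}\le2K'm.$$

Hence $xk(x)\lesssim m$. Concavity gives $k\le4k(x)$ on $[t-L,t]$, and $x\ge L/2$. Therefore $\int_0^tk^+\le8xk(x)\lesssim m$.

In either case $\kappa\lesssim\kappa_0$, which proves (8.5). ∎

## 9. The constant when $\delta\downarrow0$

For small discount rates, only the first term in Lemma 7.5(b) matters.

**Lemma 9.1.** *For each $\varepsilon\in(0,1/2)$ there is $\eta\in(0,1)$ with the following property. Suppose that $m_4<\infty$ and*

$$\delta<\eta\gamma,\qquad\Phi^2\varsigma^2<\eta\delta,\qquad\Phi\kappa_0<\eta.$$

*Suppose also that $w>0$ satisfies $\Phi w^2<2\kappa_0$ and $N\Upsilon[w,\infty)<(1-2\varepsilon)\Phi^2$. Then*

$$\kappa^*\le\tfrac12\Phi w^2+\varepsilon\kappa_0.$$

*Proof.* The hypotheses hold for the approximations $X_n$ when $n$ is large. By Lemmas 6.1 and 6.2, it suffices to prove the bound for any $\kappa$ at which a regular process has an unverified minimiser.

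Take $\delta=\Phi=1$, and consider any sequence of such problems with $\eta\to0$. Then $\kappa\to0$ by (8.5), $\varphi\to\infty$ by (8.1), and $\mathbb EJ_\delta\to0$ by (3.3).

By (3.4), $W(z)\to e^z$ for each $z>0$, and $\widehat W(b)\le e^b\varphi/(\varphi-1)$. For fixed $0<z<b$, the inequality $C\le Q(b,z)$ gives

$$\limsup C\le\frac{e^b-e^z}{b-z}.$$

Letting $b\downarrow0$ shows that $\limsup C\le1$.

By (8.2), eventually $1/6\le A\le1$. Lemma 3.1(c) gives $\mathbb P(J_\delta\le u)\le CAe^{6u}$ for every $u>0$, so $\liminf CA\ge1$. It follows that $C\to1$ and $A\to1$.

Since $w\to0$, Lemma 7.5(b) eventually applies. Using $m_2\to0$, $\sqrt{m_4}\le\kappa_0$ and $w^2<2\kappa_0$, we obtain $\kappa\le w^2/2+o(1)\kappa_0$. The sequence was arbitrary, so the lemma follows. ∎

**Theorem 9.2.**

(a) *For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$, such that*

$$\kappa^*\le\big(\tfrac12+\varepsilon\big)\kappa_0$$

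*whenever $\mu>0$, $m_4<\infty$ and $\delta<\eta\min(\gamma,\ \mu^2/\varsigma^2,\ \mu/\kappa_0)$.*

(b) *Fix $\gamma>0$ and a process with $\mu>0$ and $m_4<\infty$. Then $\kappa^*\to0$ as $\delta\downarrow0$.*

*Proof.* Theorem 8.2 covers $m_4=0$, so assume $m_4>0$. Since $\Phi\le\delta/\mu$, the condition on $\delta$ in (a) implies the three displayed hypotheses of Lemma 9.1. In (b), this condition holds for all small $\delta$, and $\kappa_0$ has a positive finite limit.

(a) Apply Lemma 9.1 with a parameter $\varepsilon'<1/4$ and with $\Phi w^2=\kappa_0/\sqrt{1-3\varepsilon'}$. This is allowed, because

$$N\Upsilon[w,\infty)\le\kappa_0^2/w^4=(1-3\varepsilon')\Phi^2.$$

Taking $\varepsilon'$ small enough gives the claim.

(b) Fix $\varepsilon\in(0,1/2)$ and take $\Phi w^2=\varepsilon\kappa_0$. Then $w\to\infty$ as $\delta\downarrow0$. Since $m_4<\infty$,

$$\frac{N\Upsilon[w,\infty)}{\Phi^2}=\frac{w^4\,\Upsilon[w,\infty)}{\varepsilon^2m_4}\to0.$$

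Lemma 9.1 gives $\kappa^*\le\frac32\varepsilon\kappa_0$ for all small $\delta$. As $\varepsilon$ is arbitrary, $\kappa^*\to0$. ∎

## 10. Sharpness

We return to general units. In the examples of this section, $X$ is a Cramér–Lundberg process with premium rate $c$ and claim rate $\lambda$. The equation

$$cW'(x)=(\lambda+\delta)W(x)-\int W(x-s)\,\Upsilon(ds)$$

holds almost everywhere, and $W(0)=1/c$. Hence

$$W'(b-)-W'(b+)=\Upsilon(\{b\})/c^2. \tag{10.1}$$

The next lemma shows that a jump of $W/W'$ larger than $1/\varphi$ is an obstruction to optimality.

**Lemma 10.1.** *Let $b>0$ and $a_\pm=W'(b\pm)/W(b)$. Suppose that*

$$\frac{\Upsilon(\{b\})}{c^2W(b)}>\frac{a_-^2}\varphi. \tag{10.2}$$

*Then for every $z\in[0,b]$,*

$$\kappa^*\ge\kappa_1:=b-z-\frac1\Phi\Big(1-\frac{W(z)}{W(b)}\Big).$$

*Proof.* By (10.1) and (10.2), $a_--a_+>a_-a_+/\varphi$. Equivalently,

$$1/a_+-1/\varphi>1/a_-. \tag{10.3}$$

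In particular $a_+<\varphi$.

We begin with an observation. Suppose that $\Delta_\kappa\le0$ on $[0,x]$ and $\Delta_\kappa(x)=0$. Then it is optimal not to pay on $[0,x]$, so (3.2) shows that $v_\kappa$ is proportional to $W$ there. The running maximum of $v_\kappa(r)-r$ is constant near $x$, because it exceeds $v_\kappa(x)-x$ by $\kappa$. Hence the left derivative of $\Delta_\kappa$ at $x$ is $1-v_\kappa'(x-)$, and it must be nonnegative. Thus

$$v_\kappa(x)\le\frac{W(x)}{W'(x-)}\le\frac1\Phi. \tag{10.4}$$

Now let $\kappa>\kappa^*$ and suppose $\Delta_\kappa(b)<0$. By Lemma 5.1(b), an optimal upper barrier satisfies $b_u>b$, and $\Delta_\kappa\le0$ on $[0,b_u]$. Applying the observation at $x=b_u$ gives $v_\kappa(b)\le1/\Phi$. Therefore

$$0>\Delta_\kappa(b)\ge b-z-\kappa-v_\kappa(b)\Big(1-\frac{W(z)}{W(b)}\Big)\ge\kappa_1-\kappa.$$

Assume, for a contradiction, that $\kappa^*<\kappa_1$. The last display shows that $\Delta_{\kappa_1}(b)\ge0$. The function $\kappa\mapsto\Delta_\kappa(b)$ is continuous and at most $b-\kappa$. So there is a largest $\kappa\ge\kappa_1$ with $\Delta_\kappa(b)\ge0$.

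For this $\kappa$ we have $\Delta_\kappa(b)=0$. For every $\kappa'>\kappa$ we have $\Delta_{\kappa'}\le0$ on $[0,b]$, so by continuity $\Delta_\kappa\le0$ on $[0,b]$ as well. The observation at $x=b$ gives $v_\kappa=W/C'$ on $[0,b]$ for some $C'$, and $v_\kappa(b)\le1/a_-$.

On the other hand, put $f=\mathcal Mv_\kappa-W/C'$. Both $f$ and $\mathcal Rf$ vanish on $[0,b]$, so (5.1) forces $\widehat f(b)=0$. Since $\Delta_\kappa(b)=0$, we have $\mathcal Mv_\kappa(x)\ge v_\kappa(b)+x-b$ for $x\ge b$. Log-concavity of $W$ then gives

$$v_\kappa(b)+\frac1\varphi\le\frac{\widehat W(b)}{C'}\le v_\kappa(b)\frac\varphi{\varphi-a_+}.$$

So $v_\kappa(b)\ge1/a_+-1/\varphi$. Together with $v_\kappa(b)\le1/a_-$, this contradicts (10.3). ∎

**Theorem 10.2.**

(a) *Fix $\mu,\gamma,M,\bar\varsigma>0$. Let $\mathcal C$ be the class of spectrally negative Lévy processes with mean $\mu$, $\varsigma\le\bar\varsigma$ and $m_4\le M$. Then*

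$$\lim_{\delta\downarrow0}\ \sup_{X\in\mathcal C}\kappa^*=\frac{\sqrt{\gamma M}}{2\mu}.$$

*In particular, the constant $1/2$ in Theorem 9.2(a) cannot be lowered.*

(b) *There is a Cramér–Lundberg process with $\mu>0$ and $m_p<\infty$ for all $0<p<4$ such that $\limsup_{\delta\downarrow0}\kappa^*=\infty$ for every $\gamma>0$.*

(c) *Let $X$ be a Cramér–Lundberg process with $\mu\ge0$ and $m_2<\infty$ whose claim distribution has arbitrarily large atoms. For every $\delta>0$, $\kappa^*\to\infty$ as $\gamma\to\infty$.*

*Proof.* (a) On $\mathcal C$ we have $\kappa_0\le\sqrt{qM}/\mu$. Theorem 9.2(a) therefore gives the upper bound.

For the lower bound, fix $\omega>1$. Let all claims have the same size $b$, with

$$\lambda=\omega\delta^2/\gamma,\qquad b=(M/\lambda)^{1/4},\qquad c=\mu+\lambda b.$$

Then $m_4=M$. As $\delta\downarrow0$ we have $\varsigma^2=\lambda b^2\to0$, $c\to\mu$ and $\varphi\to\gamma/\mu$. In particular, the process lies in $\mathcal C$ for small $\delta$.

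On $[0,b]$ we have $W(x)=e^{ax}/c$, where $a=(\lambda+\delta)/c\sim\delta/\mu$ and $ab\to0$. The left side of (10.2) is asymptotic to $\omega\delta^2/(\gamma\mu)$, and the right side to $\delta^2/(\gamma\mu)$. So (10.2) holds for small $\delta$.

Take $z=0$ in Lemma 10.1. Since $1/\Phi\le c/\delta=(1+\lambda/\delta)/a$,

$$\kappa^*\ge b-\frac{1-e^{-ab}}a-\frac{\lambda b}\delta=(1+o(1))\frac{ab^2}2-o(1)\ \longrightarrow\ \frac{\sqrt{\gamma M}}{2\mu\sqrt\omega}.$$

Now let $\omega\downarrow1$.

(b) Let $\Upsilon$ put mass $n2^{-4n}$ at $2^n$ for $n\ge1$, and choose any $\mu>0$. All moments of order below four are finite. Put $b=2^n$ and $\delta=n^{1/3}b^{-2}$, and let $n\to\infty$. Then $\Phi\sim\delta/\mu$, $\Phi b\to0$ and $\Phi b^2\to\infty$.

Since $m_3<\infty$, the Pollaczek–Khinchine formula shows that the overall infimum of $X$ has a finite second moment. Hence $\mathbb P(J_\delta>b/2)=O(b^{-2})$, uniformly in $\delta$. By (3.4),

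$$1\le\frac{e^{-\Phi b}W(b)}{e^{-\Phi b/2}W(b/2)}\le\frac1{\mathbb P(J_\delta\le b/2)}=1+O(b^{-2}).$$

Log-concavity gives $a_-\le\Phi+O(b^{-3})=O(\delta)$, and (3.4) gives $W(b)=O(1)$. Since $\Upsilon(\{b\})/\delta^2=n^{1/3}\to\infty$, condition (10.2) holds for large $n$.

Taking $z=b/2$ in Lemma 10.1, we get

$$\kappa^*\ge\frac b2-\frac{1-e^{-\Phi b/2}}\Phi-O\Big(\frac1{\Phi b^2}\Big)=(1+o(1))\frac{\Phi b^2}8\to\infty.$$

(c) Fix an atom $b$. The function $W$ does not depend on $\gamma$, while $\varphi\to\infty$ as $\gamma\to\infty$. So (10.2) holds for all large $\gamma$, and Lemma 10.1 with $z=0$ gives $\kappa^*\ge b-1/\Phi$. Since $b$ can be arbitrarily large, $\kappa^*\to\infty$. ∎

## 11. Conclusion

For a spectrally negative Lévy surplus with nonnegative mean and a finite fourth moment, and for $\gamma\ge\delta$, a fixed cost above an absolute multiple of $\kappa_0$ makes a periodic $(b_u,b_l)$ strategy optimal, whatever the shape of the claim distribution. For positive mean and small discount rates, the best multiple is $1/2$. The order of the moment cannot be lowered, and the dependence on the frequency of decisions cannot be removed.

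Our proof gives a poor value for $K$ outside the small-discount regime, and we do not know whether $K=1/2$ works in general. We have not treated negative mean, or bounded $\kappa^*$ from above when $\gamma<\delta$.
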